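# Proxy-Normalized Networks Collapse on High-Resolution Images, and Position-Wise Statistics Prevent It

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a normalization can keep the channels of a deep convolutional ReLU network well behaved. Proxy Normalization (PN) was designed to do so without batch statistics, and its guarantee assumes Gaussian pre-activations in each channel. For random networks at the standard initialization, we prove that: (i) PN with layer or group normalization collapses on all finely sampled continuous images without brightness plateaus, with three quarters of the power condensing on a vanishing fraction of the pixels and all other pixels merging into one vector; (ii) no normalization that shares its statistics across positions, batch normalization included, preserves Gaussian channels, since a slightly bright patch destroys them within logarithmic depth; (iii) with statistics computed separately at each position, PN creates Gaussian channels and keeps them up to a depth exponential in the width.

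## 1 Introduction

Batch Normalization (BN) [2] is credited with preventing the collapse of deep networks towards channel-wise constant functions. Labatie, Masters, Eaton-Rosen and Luschi [1] proved that Layer Normalization (LN) [3] lacks this property. Their remedy, Proxy Normalization (PN), standardizes each post-activation with the moments it would have if the pre-activation were Gaussian. Combined with LN or Group Normalization (GN) [4], it matches BN's accuracy on ImageNet.

The guarantee for PN [1, Theorem 3] is conditional. It assumes that the pre-activations are centered, balanced and Gaussian in each channel, and it leaves open whether a deep network can sustain this state.

We answer this question for random networks. Our contributions are the following: (i) we prove that LN+PN and GN+PN collapse on high-resolution images, and we identify the limit exactly; (ii) we prove that the Gaussian state is unstable under *every* rule that shares statistics across positions, and we find the sharp depth at which it is lost; (iii) we prove that a batch-independent rule with position-wise statistics reaches this state and keeps it. These three results hold at widths logarithmic in the number of pixels.

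We begin with what is already known.

## 2 Existing guarantees against collapse

**Centered activations.** In infinitely wide fully-connected networks with normalized inputs, centering the activation makes distinct inputs decorrelate with depth [5, 6, 7]. Joudaki et al. [7] observe experimentally that LN stops finite-width errors from accumulating, and leave its analysis open.

*These results treat inputs of equal norm. Convolutional LN does not equalize the norms of pixels.*

**Convolutional networks.** Xiao et al. [8] derive the infinite-width covariance recursion and linearize it around a spatially uniform fixed point. Martens et al. [9] obtain uniform variances by normalizing each input position.

*With PN, the variance map has slope exactly one at its fixed point. The outcome is decided by the nonlinear terms.*

**Outliers under BN.** BN provably prevents rank collapse in linear networks [10]. With ReLU, its symmetric fixed point is locally stable, but one eigenvalue tends to one as the batch grows [11]. Labatie [12] observed heavy-tailed activations in deep batch-normalized networks. Nachum et al. [13] observed that recentering and ReLU send one sample away from a cluster formed by the others. They analyze a simplified model and prove a stability result, both without rescaling. Localized "droplets" also appear in trained generators with Instance Normalization (IN) [14].

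*This outlier mechanism is the closest precedent for ours. The works above do not prove that it takes over a normalized convolutional network.*

**Table 1: Summary of the results.** PLN denotes position-wise LN (Section 5).

| | Batch-independent | Preserves Gaussian channels | Theorem |
|---|:-:|:-:|:-:|
| LN+PN, GN+PN | ✓ | ✗ | 1, 3 |
| IN | ✓ | ✗ | 2 |
| BN | ✗ | ✗ | 2 |
| PLN+PN | ✓ | ✓ | 4 |

## 3 Theoretical framework

**Propagation.** A finite dataset $\mathcal D$ consists of inputs $x:(\mathbb Z/n\mathbb Z)^d\to\mathbb R^{C_0}$, with $d=2$ for images. A *site* is a pair $s=(x,\alpha)$ of an input and a position. There are $N=|\mathcal D|n^d$ sites. We write $s+j=(x,\alpha+j)$ for $j\in\{-1,0,1\}^d$, and $(Pu)_s=\mathbb E_j u_{s+j}$. Expectations indexed by $s,\alpha,j$ or by the channel $c$ are uniform averages.

All layers $l\ge1$ have width $C_l=C$. Starting from $z^0=x$, we set
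$$
r^l_s=\frac{(z^{l-1}_{s+j,c})_{j,c}}{\sqrt{3^dC_{l-1}}},\qquad x^l_{s,c}=w^l_c\cdot r^l_s,\qquad y^l=\mathrm{Norm}(x^l),\qquad z^l_{s,c}=\psi(y^l_{s,c}),
$$
where the $w_c^l$ are independent standard Gaussian vectors. With $Y\sim\mathcal N(0,1)$, the activation is
$$
\psi(t)=\frac{t_+-\mathbb EY_+}{\sqrt{\operatorname{Var}Y_+}}=\sqrt{2\kappa}\,t_+-\sqrt a,\qquad a=\frac1{\pi-1},\qquad \kappa=1+a=\frac{\pi}{\pi-1}.
$$
This is the proxy-normalized ReLU at the initialization used for training in [1]. It is $2$-Lipschitz.

GN standardizes over all positions of one input and the $C/G$ channels of one group. LN is the case $G=1$. The number of groups $G$ is fixed and divides $C$.

**Moments.** For vectors indexed by channels, let $\langle u,v\rangle=\mathbb E_cu_cv_c$ and $\|u\|^2=\langle u,u\rangle$. GN enforces $\mathbb E_s\|y^l_s\|^2=1$. The vector of channel means is $\mu(y^l)=\mathbb E_sy^l_s$, and [1] measures collapse by $\mathcal P^{(1)}(y^l)=\|\mu(y^l)\|^2$.

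Let $\Delta_c(y)$ be the Wasserstein distance $W_2$ between $\mathcal N(0,1)$ and the law of $y_{s,c}$ for uniform $s$. Put $\Delta(y)^2=\mathbb E_c\Delta_c(y)^2$. The mean and standard deviation in channel $c$ satisfy
$$
\mu_c(y)^2+(\sigma_c(y)-1)^2\le\Delta_c(y)^2. \tag{1}
$$
The state assumed in [1, Theorem 3] is $\Delta(y^l)=0$.

**Variance map.** If $X,X'$ are jointly Gaussian and centered, with variances $q,q'$ and correlation $\rho$, then
$$
\begin{aligned}
\mathbb E\,\psi(X)\psi(X')&=\kappa\sqrt{qq'}\,K(\rho)-a(\sqrt q+\sqrt{q'}-1)\\
&=\sqrt{qq'}\,\widetilde K(\rho)+a(\sqrt q-1)(\sqrt{q'}-1).
\end{aligned}\tag{2}
$$
Here $K(\rho)=\frac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)$ is the kernel of the plain ReLU [15]. It is increasing and $1$-Lipschitz, with $K(1)=1$ and $K(\rho)>\rho$ for $\rho<1$.

The centered kernel $\widetilde K=\kappa K-a$ is increasing and strictly convex. It satisfies $\widetilde K(0)=0$, $\widetilde K(1)=1$, $\widetilde K'(1)=\kappa$ and $|\widetilde K(\rho)|\le|\rho|$. Taking $X=X'$ gives the variance map
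$$
F(q)=q+a(\sqrt q-1)^2 .
$$

**Revisiting PN's guarantee.** The following picture guides the proofs. In a wide LN+PN network, the variance profile $q^l$ of an input has spatial mean one and evolves by
$$
q^{l+1}=\frac{PF(q^l)}{Z_l},\qquad Z_l=\mathbb E_\alpha F(q^l)=1+2a\big(1-\mathbb E_\alpha\sqrt{q^l}\big). \tag{3}
$$
Suppose that $q^l=t$ on most positions, with the remaining power on a small set. That set contributes little to $\mathbb E_\alpha\sqrt{q^l}$, so $t$ is approximately mapped to
$$
\Psi(t)=\frac{F(t)}{H(t)}=t+\frac{a(1-t)(1-2\sqrt t)}{H(t)},\qquad H(t)=1+2a(1-\sqrt t). \tag{4}
$$
The value $t=1$, for which PN is calibrated, is repelling. The attracting value is $t=1/4$. At $q=q'=1/4$, the last term in the first line of (2) vanishes. PN's centering then has no effect, and correlations follow the kernel $K$ of an unnormalized network.

## 4 Failure modes with statistics shared across positions

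**Definition 1 (condensed layer).** Layer $l$ is *$\eta$-condensed* if there is a set $E$ of sites, containing at most a fraction $\eta$ of the positions of each input, such that
$$
\max_{s\notin E}\|y^l_s-\mu(y^l)\|\le\eta,\qquad
\Big|\mathcal P^{(1)}(y^l)-\frac14\Big|\le\eta,\qquad
\Big|\mathbb E_s\big[\|y_s^l\|^2\mathbf 1_{s\in E}\big]-\frac34\Big|\le\eta .
$$

**Theorem 1 (proxy-normalized networks collapse)** [Appendix B]**.** *Let $\mathrm{Norm}$ be LN or GN. Fix finitely many continuous images $f:(\mathbb R/\mathbb Z)^d\to\mathbb R^{C_0}$ such that every level set of $|f|$ has measure zero. Let $\mathcal D$ consist of their samplings $x_\alpha=f(\alpha/n)$.*

*For every $\eta>0$, there exist $l_0,n_0$ and $\nu>0$ with the following property. If $n\ge n_0$ and $C\ge\nu^{-1}\log n$, then with probability at least $1-e^{-\nu C}$, every layer $l_0\le l\le\nu n$ is $\eta$-condensed.*

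**Discussion on PN's failure mode.** Outside $E$, the pre-activations are nearly constant in each channel, with the same constants for all inputs. This is the collapse that PN was designed to remove. Its onset $l_0$ depends on neither the resolution nor the width. No minimal contrast is required: any real-analytic image of nonconstant brightness $|f|$ qualifies.

The statistic $\mathcal P^{(1)}$ understates this collapse. It reads $1/4$ rather than $1$, because the other three quarters of the power sit on $E$.

The proof uses only the Lipschitz bound on $\psi$, identity (2), the inequality $0<a<1/2$ and the listed properties of $K$. It therefore gives the same fractions for every leaky ReLU with negative-side slope in $[0,1)$.

One might hope that better statistics would preserve the Gaussian state. We now allow arbitrary ones.

**Definition 2 (shared normalization).** A normalization is *shared* if $y^l_{s,c}=A^l_cx^l_{s,c}+B^l_c$ for all sites $s$. The coefficients $A_c^l\ge0$ and $B_c^l$ may be any measurable functions of the dataset, of the weights up to layer $l$, and of independent noise.

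This covers BN, with $\mathcal D$ the batch. It covers LN, GN and IN, with $\mathcal D$ a single input. It also covers these norms with a plain ReLU in place of $\psi$, since the difference is absorbed by $A^{l+1}$ and $B^{l+1}$.

**Theorem 2 (no shared normalization preserves Gaussian channels)** [Appendix C]**.** *For every $h>1$ and $\varepsilon>0$, there exist integers $R,L_0$ and constants $\delta,\nu>0$ such that the following holds for every shared normalization and every dataset with $n\geq R+2$.*

*Condition on the network up to a layer $k\geq1$. Suppose that $\|z^k_s\|^2\ge h$ on a union of disjoint cubes of side $R$ that covers a fraction $\vartheta>0$ of the sites. Set*
$$
L=L_0+\big\lceil(1+\varepsilon)\log_\kappa(1/\vartheta)\big\rceil .
$$
*Then, with probability at least $1-2Le^{-\nu C}$,*
$$
\max_{k\le l\le k+L}\Delta(y^l)>\delta .
$$

**Discussion on shared statistics.** A single patch of bounded size gives $\vartheta\ge1/N$. The Gaussian state then lasts at most about $\log_\kappa N$ layers, and $\delta$ does not shrink as the width grows.

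The proof rests on a rigidity property (Lemma 5). Any shared rule that keeps two consecutive layers nearly Gaussian has $A_c\approx1$ and $B_c\approx0$ in most channels. In the Gaussian state, BN thus agrees with PN, as [1] intended, and it inherits PN's instability. We detect that instability with Kaplan's eigenfunction method [16].

The next result locates the transition for LN+PN, starting from an almost ideal input.

**Theorem 3 (one pixel suffices in at most two dimensions)** [Appendix D]**.** *Let $\mathrm{Norm}$ be LN or GN. Let $\mathcal D$ be a single input whose $N$ pixel vectors are pairwise orthogonal. Suppose that they have the same nonzero squared norm, except for one whose squared norm is $h>1$ times larger. Fix $\eta>0$.*

*There exist $k,n_0$ and $\nu>0$ such that, for each $n\ge n_0$, the following holds with probability tending to one as $C\to\infty$:*

- *If $d\le2$, then $\Delta(y^l)\le\eta$ for all $l\le\log_\kappa N-k$, and every layer $\log_\kappa N+k\le l\le\nu n$ is $\eta$-condensed.*
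- *If $d\ge3$ and $h-1$ is below a positive constant depending only on $d$, then $\Delta(y^l)\le\eta$ for all $l<n/2$.*

**Discussion on the transition.** For $d\le2$, the network passes from Gaussian to collapsed in a bounded number of layers. This also shows that the leading term $\log_\kappa(1/\vartheta)$ in Theorem 2 cannot be improved.

Near $q=1$, recursion (3) is a discrete form of $\partial_tu=\nabla^2u+u^2$. All nonzero nonnegative solutions of that equation blow up exactly when $d\le2$ [17, 18], and our proof adapts the classical argument. Images lie at the critical dimension.

## 5 Position-wise Proxy Normalization

Theorem 2 suggests giving up the sharing of statistics across positions. Let PLN standardize each vector $x^l_s\in\mathbb R^C$ over its own channels. This batch-independent operation is known as positional normalization [19].

**Theorem 4 (guarantee of Gaussian channels with PLN+PN)** [Appendix E]**.** *Let $\mathrm{Norm}=\mathrm{PLN}$. For every $\eta>0$, there exist $N_0$ and $\nu>0$ with the following property.*

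*Suppose that $N\ge N_0$ and $C\ge\nu^{-1}\log N$. Suppose also that the input patches $r^1_s$ are nonzero, with pairwise cosines at most $1-\theta$ for some $\theta\in(0,1]$. Then, with probability at least $1-e^{-\nu C}$,*
$$
\Delta(y^l)\le\eta\qquad\text{for all}\qquad 1+\nu^{-1}\log(1/\theta)\le l\le e^{\nu C}.
$$

**Discussion on the guarantee.** Lebesgue-almost every dataset has some $\theta>0$, and the brightness of the pixels is unrestricted. The state assumed in [1, Theorem 3] is here a conclusion, up to an arbitrarily small error.

By (1), applying full-batch BN to $y^l$ would change it by at most $\eta$ in root mean square. For $z^l$, the change would be at most $2\eta$. Each of these layers therefore has BN's normalization without any batch statistic.

The proof combines the decorrelation mechanism of [5, 6, 7] with the Gaussianity of random projections [20]. The additional ingredient is a relative error bound that is uniform as two patches become parallel. It prevents finite-width errors from accumulating.

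## 6 Summary and limitations

In random ReLU networks, sharing statistics across positions makes the Gaussian state unstable, and batch statistics do not repair this. For LN+PN and GN+PN, the instability leads to collapse with a universal split of the power. Position-wise statistics remove it.

Our results concern Gaussian weights, zero initial shifts, periodic boundaries and networks without skip connections. They do not contradict the experiments of [1], which use small feature maps or residual networks. We report no experiments and have not optimized the constants; the $\delta$ of Theorem 2 is very small. For BN and IN we prove a loss of Gaussianity, not full condensation. Gradients, training, and depths beyond $\nu n$ in Theorem 1 are not covered.

## References

[1] A. Labatie, D. Masters, Z. Eaton-Rosen, C. Luschi. Proxy-normalizing activations to match batch normalization while removing batch dependence. NeurIPS, 2021.

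[2] S. Ioffe, C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. ICML, 2015.

[3] J. Ba, J. Kiros, G. Hinton. Layer normalization. arXiv:1607.06450.

[4] Y. Wu, K. He. Group normalization. ECCV, 2018.

[5] A. Jacot, F. Gabriel, F. Ged, C. Hongler. Order and chaos: NTK views on DNN normalization, checkerboard and boundary artifacts. arXiv:1907.05715.

[6] N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.

[7] A. Joudaki, H. Daneshmand, F. Bach. On the impact of activation and normalization in obtaining isometric embeddings at initialization. NeurIPS, 2023.

[8] L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. Schoenholz, J. Pennington. Dynamical isometry and a mean field theory of CNNs. ICML, 2018.

[9] J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765.

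[10] H. Daneshmand, J. Kohler, F. Bach, T. Hofmann, A. Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. NeurIPS, 2020.

[11] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. ICLR, 2019.

[12] A. Labatie. Characterizing well-behaved vs. pathological deep neural networks. ICML, 2019.

[13] I. Nachum, M. Bondaschi, M. Gastpar, A. Khina. Batch normalization decomposed. arXiv:2412.02843.

[14] T. Karras, S. Laine, M. Aittala, J. Hellsten, J. Lehtinen, T. Aila. Analyzing and improving the image quality of StyleGAN. CVPR, 2020.

[15] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[16] S. Kaplan. On the growth of solutions of quasi-linear parabolic equations. Comm. Pure Appl. Math. 16, 1963.

[17] H. Fujita. On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$. J. Fac. Sci. Univ. Tokyo 13, 1966.

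[18] F. Weissler. Existence and non-existence of global solutions for a semilinear heat equation. Israel J. Math. 38, 1981.

[19] B. Li, F. Wu, K. Weinberger, S. Belongie. Positional normalization. NeurIPS, 2019.

[20] P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. Ann. Statist. 12, 1984.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[22] G. Lawler, V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

## A Preliminary results

### A.1 Additional notations

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$. Given $z^{l-1}$, the fields $x^l_{\cdot,c}$ are i.i.d. centered Gaussian, with variances $v^l=P(\|z^{l-1}\|^2)$. For $s=(x,\alpha)$, put
$$
\bar v^l_x=\mathbb E_\alpha v^l_{(x,\alpha)},\qquad X^l_s=x^l_s/\sqrt{\bar v^l_x},\qquad \hat X^l_s=x^l_s/\sqrt{v^l_s}.
$$
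Let $q^l_s$, $\Gamma^l_{ss'}$ and $\rho^l_{ss'}$ be the conditional variances, covariances and correlations of $X^l_{\cdot,c}$. Then $\mathbb E_\alpha q^l=1$, and $\rho^l_{ss'}$ is the cosine between $r^l_s$ and $r^l_{s'}$. For each input, $Z_l\in[1,1+2a]$ is defined as in (3).

The minimum of $F$ is $a/\kappa$, attained at $(a/\kappa)^2$. Hence $1+q=O(F(q))$, and
$$
\frac{F}{Z_l}\ge q_-:=\frac a{\kappa(1+2a)},\qquad\text{where}\quad (a/\kappa)^2<q_-<\tfrac15 .
$$
On $[q_-,\infty)$, the chords of $F$ have slopes
$$
S(t,t')=\kappa-\frac{2a}{\sqrt t+\sqrt{t'}}\in(0,\kappa). \tag{5}
$$
Thus $\Psi$ is an increasing map of $[q_-,1]$ into itself. By (4), $\Psi(t)>t$ on $[q_-,\frac14)$ and $\Psi(t)<t$ on $(\frac14,1)$.

Besides Hoeffding's inequality, we use two standard bounds [21], for $\zeta\in(0,1)$:

- (Bernstein.) An average of $C$ i.i.d. variables of sub-exponential norm $O(b)$ deviates from its mean by more than $\zeta b$ with probability at most $2e^{-\Omega(\zeta^2C)}$.
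- (Gaussian concentration.) A $C^{-1/2}$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\zeta$ with probability at most $e^{-\zeta^2C/2}$.

### A.2 One-layer estimates

With $\omega_s=\sqrt{1+q^l_s}$, call layer $l$ *$\zeta$-typical* if all $\bar v^l_x$ are positive and, for all $s,s'$,
$$
\|y^l_s-X^l_s\|\le\zeta\omega_s,\qquad
|\langle y^l_s,y^l_{s'}\rangle-\Gamma^l_{ss'}|\le\zeta\omega_s\omega_{s'},
$$
$$
\big|\langle z^l_s,z^l_{s'}\rangle-\mathbb E[\psi(X^l_{s,1})\psi(X^l_{s',1})\mid z^{l-1}]\big|\le\zeta\omega_s\omega_{s'} .
$$

**Lemma 1.** *Let $\mathrm{Norm}=\mathrm{GN}$ and let $\zeta$ be small. Given $z^{l-1}$ with all $\bar v_x^l>0$, layer $l$ is $\zeta$-typical with probability at least $1-O(GN^2)e^{-\Omega(\zeta^2C/G)}$. In that case,*
$$
\bar v^{l+1}_x=(1+O(\zeta))Z_l,\qquad q^{l+1}=(1+O(\zeta))\,PF(q^l)/Z_l . \tag{6}
$$

**Proof.** By the triangle inequality and $\mathbb E_\alpha q=1$, the variables $\mathbb E_\alpha X_{s,c}$ and $\mathbb E_\alpha X_{s,c}^2$ have sub-exponential norm $O(1)$. Their means are $0$ and $1$. The products $X_{s,c}X_{s',c}$ and $\psi(X_{s,c})\psi(X_{s',c})$ have sub-exponential norm $O(\omega_s\omega_{s'})$.

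Apply Bernstein's inequality to the first two variables in each group of each input, and to the products for each pair of sites. On the resulting event, every group has mean $O(\zeta)$ and standard deviation $1+O(\zeta)$, and $\|X_s\|=O(\omega_s)$. Hence $\|y_s-X_s\|$ and $\|z_s-\psi(X_s)\|$ are $O(\zeta\omega_s)$. Typicality follows after rescaling $\zeta$.

Typicality and $1+q=O(F(q))$ give $\|z_s\|^2=(1+O(\zeta))F(q_s)$, which yields (6). ∎

**Lemma 2.** *Given $z^{l-1}$ with all $v^l_s>0$, with probability at least $1-e^{-\zeta^2C/2}$,*
$$
\Delta(\hat X^l)\le O(\bar\rho^{\,1/4})+\zeta,\qquad\text{where } \bar\rho=\mathbb E_{s,s'}(\rho^l_{ss'})_+ .
$$

**Proof.** Let $\Phi$ be the distribution function of $\mathcal N(0,1)$, and $\Phi_c$ that of $\hat X_{s,c}$ for uniform $s$. For two standard Gaussians of correlation $\rho$, the indicators of $(-\infty,t]$ have covariance at most $\rho_+\Phi(t)(1-\Phi(t))$. This follows from Slepian's inequality if $\rho\le0$, and from the Hermite expansion if $\rho\ge0$. Therefore $\mathbb E|\Phi_c-\Phi|\le\sqrt{\bar\rho\,\Phi(1-\Phi)}$.

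Integrating $(t-t')^2\le4\big|\int_t^{t'}|u|\,du\big|$ over the quantile coupling gives
$$
\Delta_c^2\le4\int|t|\,|\Phi_c(t)-\Phi(t)|\,dt.
$$
Hence $\mathbb E\Delta^2=O(\sqrt{\bar\rho})$. Each $\hat X_{s,c}$ is the product of $w_c$ with a unit vector, so $\Delta(\hat X)$ is $C^{-1/2}$-Lipschitz in the weights. Gaussian concentration concludes. ∎

## B Proof of Theorem 1

### B.1 Required lemmas

The first lemma shows that the continuum version of (3) reaches the value $1/4$. The second shows that the finite network stays there and collapses.

**Lemma 3.** *Let $Q_1\ge0$ be continuous on $(\mathbb R/\mathbb Z)^d$, with mean one and null level sets. Set $Q_{l+1}=F(Q_l)/Z_l$ with $Z_l=\int F(Q_l)$. Then $\min Q_l\to\frac14$, and $Q_l\to\frac14$ in measure.*

**Proof.** Since $F$ is at most two-to-one, $Q_2$ has null level sets. For $l\ge2$ we have $Q_l\ge q_-$, so each further step applies a strictly increasing map.

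Let $m_l=\min Q_l<1$. Fix $p\in(0,1)$, and choose $u_2<w_2$ such that $\{Q_2>u_2\}$ and $\{Q_2>w_2\}$ have measures $p$ and $p/2$. Evolve $u_l,w_l$ by $t\mapsto F(t)/Z_l$. These measures are preserved, so $m_l<u_l<w_l\le2/p$ by Markov's inequality.

**Flattening.** Put $\theta_l=(u_l-m_l)/(w_l-m_l)\in(0,1)$. By (5),
$$
S(m_l,w_l)-S(m_l,u_l)\ge \frac{a(w_l-u_l)}{4w_l^{3/2}}.
$$
So, for some $b_p>0$,
$$
\frac{\theta_{l+1}}{\theta_l}=\frac{S(m_l,u_l)}{S(m_l,w_l)}\le1-b_p(w_l-u_l).
$$
Thus $\theta_l$ decreases. Since $\theta_l(w_l-u_l)=(1-\theta_l)(u_l-m_l)$, we obtain $\theta_l-\theta_{l+1}\ge b_p(1-\theta_2)(u_l-m_l)$. Summing over $l$ gives
$$
\sum_l(u_l-m_l)<\infty . \tag{7}
$$
As $p$ is arbitrary, $Q_l-m_l\to0$ in measure. By Cauchy–Schwarz, $\sqrt{m_l}\le\int\sqrt{Q_l}\le\sqrt{u_l}+\sqrt p$. Hence $Z_l=H(m_l)+o(1)$, and
$$
m_{l+1}=\Psi(m_l)+o(1). \tag{8}
$$

**Exclusion of the uniform state.** Suppose that $\delta_l:=1-m_l\to0$. Take $p=1/100$, and take $l$ large enough that $\delta_l\le1/50$. With $V_l=\int(\sqrt{Q_l}-1)^2$, we have
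$$
m_{l+1}\le\frac{m_l+a\delta_l^2}{1+aV_l}.
$$
If $V_l\ge4\delta_l^2$, this gives $\delta_{l+1}\ge\delta_l$. Otherwise, use $Q-1=(\sqrt Q-1)^2+2(\sqrt Q-1)$ on the set $\{Q_l>u_l\}$ to get
$$
\delta_l=\int(Q_l-m_l)\le(u_l-m_l)+p\delta_l+V_l+2\sqrt{pV_l}\le(u_l-m_l)+\tfrac12\delta_l .
$$
Then $a\delta_l^2\le\delta_l(u_l-m_l)$, because $2a<1$. In both cases,
$$
\delta_{l+1}\ge\delta_l\big(1-(u_l-m_l)\big).
$$
By (7), the positive sequence $\delta_l$ cannot tend to zero, a contradiction.

**Limit.** There is therefore $t_0\in(\frac14,1)$ with $m_l\le t_0$ infinitely often. Since $\Psi$ is increasing and $\Psi(t_0)<t_0$, (8) gives $m_l\le t_0$ for all large $l$. By (8) again, the upper and lower limits of $m_l$ satisfy $\overline m\le\Psi(\overline m)$ and $\underline m\ge\Psi(\underline m)$. Hence $\overline m\le\frac14\le\underline m$. ∎

**Lemma 4.** *For every $\eta>0$, there exist $\tau,p,\zeta>0$ and an integer $i$ with the following property. Let $E_{l_1}$ be a set of sites, and let $E_l$ be its neighborhood of radius $l-l_1$ for the sup distance within each input. Suppose that:*

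- *layers $l_1,\dots,L$ are $\zeta$-typical;*
- *$q^{l_1}\ge\frac14-\tau$ everywhere, and $q^{l_1}\le\frac14+\tau$ outside $E_{l_1}$;*
- *$E_L$ contains at most a fraction $p$ of the positions of each input.*

*Then every layer $l_1+i\le l\le L$ is $\eta$-condensed.*

**Proof.** Fix $\varepsilon\in(0,1/20)$. Choose $i\ge1$ with $K^{\circ i}(-1)\ge1-\varepsilon$, and put $\tau=\varepsilon/i$. We take $p\le\tau^2$ and $\zeta\le\tau$, to be decreased below.

**Variances.** Suppose that the two bounds on $q^l$ hold, with exceptional set $E_l$. By Cauchy–Schwarz, $E_l$ contributes at most $\sqrt p$ to $\mathbb E_\alpha\sqrt{q^l}$. So
$$
H(\tfrac14+\tau)-2a\sqrt p\le Z_l\le H(\tfrac14-\tau).
$$
By (5) and (6), $q^{l+1}\ge(1-O(\zeta))\Psi(\frac14-\tau)$ everywhere. Outside $E_{l+1}$, we also have $q^{l+1}\le(1+O(\zeta+\sqrt p))\Psi(\frac14+\tau)$.

Now $\Psi(\frac14-\tau)>\frac14-\tau$ and $\Psi(\frac14+\tau)<\frac14+\tau$. For small $p$ and $\zeta$, both bounds therefore propagate up to layer $L$. Since $H(\frac14)=\kappa$, we also get $\bar v_x^{l+1}=\kappa+O(\tau)$.

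**Correlations.** For $s,s'\notin E_l$, typicality and (2) give $\langle z^l_s,z^l_{s'}\rangle=\frac\kappa4K(\rho^l_{ss'})+O(\tau)$. Hence, for $s,s'\notin E_{l+1}$, possibly in different inputs,
$$
\rho^{l+1}_{ss'}=\mathbb E_jK(\rho^l_{s+j,s'+j})+O(\tau).
$$
As $K$ is increasing and $1$-Lipschitz, every layer $l_1+i\le l\le L$ satisfies
$$
\min_{s,s'\notin E_l}\rho^l_{ss'}\ge K^{\circ i}(-1)-O(i\tau)\ge1-O(\varepsilon).
$$

**Conclusion.** For such $l$ and for $s,s'\notin E_L$, typicality gives $\|y_s^l\|^2=\frac14+O(\varepsilon)$ and $\|y^l_s-y^l_{s'}\|^2=O(\varepsilon)$. The total power is one. So $E_L$ carries power $\frac34+O(\varepsilon)$, and it contributes a vector of norm at most $\sqrt p$ to $\mu(y^l)$.

Thus $\|y^l_s-\mu(y^l)\|=O(\sqrt\varepsilon)$ outside $E_L$, and $\mathcal P^{(1)}(y^l)=\frac14+O(\sqrt\varepsilon)$. It remains to take $\varepsilon$ small. ∎

### B.2 Proof of Theorem 1

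Take $\tau,p,\zeta,i$ from Lemma 4. Apply Lemma 3 to $Q_1=|f|^2/\int|f|^2$ for each image. There is a common $l_1$ such that $\min Q_{l_1}>\frac14-\frac\tau2$ and the closed set $U=\{Q_{l_1}\ge\frac14+\frac\tau2\}$ has measure less than $p$.

For small $\nu$, the closed $\nu$-neighborhood of $U$ also has measure less than $p$. Being closed, it contains fewer than $pn^d$ grid points $\alpha/n$ when $n$ is large.

Suppose that all layers up to $\nu n$ are $\zeta$-typical. By uniform continuity and (6), induction over the fixed range $l\le l_1$ shows that
$$
\max_\alpha|q^l_\alpha-Q_l(\alpha/n)|\to0\qquad\text{as } n\to\infty,\ \zeta\to0 .
$$
Decrease $\zeta$ and choose $n_0$ so that this error is below $\tau/2$. Lemma 4 then applies, with $E_{l_1}$ the grid points of the sets $U$, and gives the claim with $l_0=l_1+i$.

By Lemma 1, typicality fails with probability at most $O(nGN^2)e^{-\Omega(\zeta^2C/G)}$. Since $n\le e^{\nu C}$, this is at most $e^{-\nu C}$ for $\nu$ small and $n_0$ large. ∎

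## C Proof of Theorem 2

### C.1 Required lemma

**Lemma 5 (rigidity).** *For every $\eta\in(0,1)$, there exist $\delta\in(0,\frac15)$ and $\nu>0$ with the following property. Condition on the first $l-1\ge1$ layers, and suppose that $\Delta(y^{l-1})\le\delta$. Then, with probability at least $1-e^{-\nu C}$, every choice of $A_c\ge0$ and $B_c$ that gives $\Delta(y^l)\le\delta$ satisfies $|A_c-1|+|B_c|\le\eta$ in all but $\eta C$ channels.*

**Proof.** Write $r_s=r^l_s$, $\bar r=\mathbb E_sr_s$ and $\Sigma=\mathbb E_sr_sr_s^{\mathsf T}$. Let $\|\cdot\|_2$ be the root mean square over sites. Since $\psi$ is $2$-Lipschitz and $\psi(Y)$ is standardized,
$$
|\bar r|\le2\delta,\qquad|\sqrt{\operatorname{tr}\Sigma}-1|\le2\delta,\qquad\operatorname{tr}\Sigma\le2 .
$$
We choose $\tau\in(0,1)$ small in terms of $\eta$, and then $\delta\le\tau/4$ small in terms of both.

**Case $\lambda_{\max}(\Sigma)\ge4\tau^2$.** We show that no choice gives $\Delta(y^l)\le\delta$. Splitting a top eigenvector into its positive and negative parts yields a unit vector $e$ with nonnegative entries and $\|e\cdot r\|_2\ge\tau$.

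The standard deviation of $e\cdot r_s$ is at least $\tau/2$. Moreover $e\cdot r_s\ge-1$, because $\psi\ge-1$. Its standardized version $U_s$ therefore satisfies $U_s\ge-4/\tau$, and
$$
W_2\big(\mathrm{law}(U),\mathcal N(0,1)\big)\ge g:=\big(\mathbb E(Y-4/\tau)_+^2\big)^{1/2}\in(0,1).
$$

Write $w_c=t_ce+w_c^\perp$ and put $T=16/(\tau g)$. By independence and Markov's inequality, the event $\{t_c\ge T,\ \|w_c^\perp\cdot r\|_2\le2\}$ has probability at least $p_0=\frac12\mathbb P(Y\ge T)$. On this event, the standardized version of $x^l_{\cdot,c}$ lies within $8/(T\tau)=g/2$ of $U$ in $\|\cdot\|_2$. Its law is thus at distance at least $g/2$ from $\mathcal N(0,1)$.

If $A_c>0$, it is also the standardized version of $y^l_{\cdot,c}$, whose law lies within $2\Delta_c(y^l)$ of $\mathcal N(0,1)$ by (1). If $A_c=0$, then $\Delta_c(y^l)\ge1$. Either way, $\Delta_c(y^l)\ge g/4$.

By Hoeffding's inequality, at least $p_0C/2$ channels are of this kind, with probability at least $1-e^{-p_0^2C/2}$. Then $\Delta(y^l)\ge\frac g4\sqrt{p_0/2}$, which exceeds $\delta$ when $\delta$ is small.

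**Case $\lambda_{\max}(\Sigma)<4\tau^2$.** The channel mean $w_c\cdot\bar r$ has second moment at most $4\delta^2$. The channel power $w_c^{\mathsf T}\Sigma w_c$ has mean $\operatorname{tr}\Sigma$ and variance $2\operatorname{tr}(\Sigma^2)\le16\tau^2$. For small $\tau$, Chebyshev's inequality gives
$$
|\mu_c(x^l)|\le\eta/10,\qquad|\sigma_c(x^l)-1|\le\eta/10
$$
with probability at least $1-\eta/4$. By Hoeffding's inequality, this holds in all but $\eta C/2$ channels, with probability at least $1-e^{-\eta^2C/8}$.

If $\Delta(y^l)\le\delta$, then (1) gives the same two bounds for $y^l$ in all but $100\delta^2C/\eta^2\le\eta C/2$ channels. In the remaining channels, $A_c=\sigma_c(y^l)/\sigma_c(x^l)$ and $B_c=\mu_c(y^l)-A_c\mu_c(x^l)$ satisfy the claim. ∎

### C.2 Proof of Theorem 2

**Test function.** Identify each cube with $\{1,\dots,R\}^d$. Let $\chi_s$ be proportional to $\prod_i\sin\frac{\pi\alpha_i}{R+1}$ on each cube and zero elsewhere, with total sum one and equal mass on all cubes. Then
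$$
\max_s\chi_s\le\frac{R^d}{\vartheta N},\qquad P\chi\ge\lambda\chi,\qquad\text{where }\lambda=\Big(\frac{1+2\cos\frac\pi{R+1}}3\Big)^d .
$$
Choose $R$ so large that $\lambda h>1$, $\lambda F(\lambda h)>h$ and $\lambda^2\kappa>\kappa^{1/(1+\varepsilon)}$. Put $M_l=\sum_s\chi_s\|z_s^l\|^2$, so that $M_k\ge h$.

**One layer.** Take $\delta$ from Lemma 5, for an $\eta$ chosen below. Condition on the first $l-1$ layers, and suppose that $\Delta(y^{l-1})\le\delta$ and $M_{l-1}\ge h$. Since $P$ is symmetric, $\sum_s\chi_sv^l_s\ge\lambda M_{l-1}$. Since $F$ is convex, and increasing on $[1,\infty)$,
$$
\bar F:=\sum_s\chi_sF(v^l_s)\ge F(\lambda M_{l-1}).
$$
Define
$$
\xi_c=\sum_s\chi_s\psi(x^l_{s,c})^2,\qquad\xi'_c=\sum_s\chi_s\big(1+(x^l_{s,c})^2\big).
$$
Then $\mathbb E\xi_c=\bar F$. From $1+v=O(F(v))$ and Minkowski's inequality, $\mathbb E\xi_c'=O(\bar F)$ and $\mathbb E\xi_c^2=O(\bar F^2)$.

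In a channel with $|A_c-1|+|B_c|\le\eta$, the Lipschitz bound on $\psi$ gives $\sum_s\chi_s(z^l_{s,c})^2\ge(\xi_c-b\eta\xi_c')_+$, for an absolute constant $b$. Set
$$
U_c=\min\big\{(\xi_c-b\eta\xi'_c)_+,\ \bar F/\sqrt\eta\big\}\ \ge\ \xi_c-b\eta\xi_c'-\sqrt\eta\,\xi_c^2/\bar F .
$$
These variables are i.i.d., do not involve $A$ or $B$, and have mean at least $(1-O(\sqrt\eta))\bar F$. By Hoeffding's inequality, their average is at least $(1-O(\sqrt\eta))\bar F$, with probability at least $1-e^{-2\eta^2C}$. Discarding any $\eta C$ channels lowers this average by at most $\sqrt\eta\,\bar F$.

Fix $\eta$ small in terms of $\lambda$. Together with Lemma 5, this shows that, with probability at least $1-2e^{-\nu C}$ for some $\nu>0$,
$$
\Delta(y^l)\le\delta\quad\Longrightarrow\quad M_l\ge\lambda F(\lambda M_{l-1}). \tag{9}
$$

**Iteration.** Discard an event of probability at most $2Le^{-\nu C}$, and suppose that $\Delta(y^l)\le\delta$ for all $k\le l\le k+L$. On $[h,\infty)$, the ratio $\lambda F(\lambda M)/M$ exceeds one and increases to $\lambda^2\kappa$. So (9) gives $M_{k+L}\ge b'\kappa^{L/(1+\varepsilon)}$, with $b'>0$ depending only on $h,\varepsilon,d$.

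On the other hand, $\mathbb E_s\|z_s^{k+L}\|^2\le(1+2\delta)^2\le2$, so $M_{k+L}\le2R^d/\vartheta$. The two bounds conflict once $b'\kappa^{L_0/(1+\varepsilon)}>2R^d$. ∎

## D Proof of Theorem 3

### D.1 Required lemma

On $\mathbb Z^d$, let $\mathbf 1_0$ be the indicator of the origin, and define
$$
u^1=(h-1)P\mathbf 1_0,\qquad u^{l+1}=Pg(u^l),\qquad g(u)=F(1+u)-1 .
$$
On $[0,\infty)$, the map $g$ is convex and increasing, with $u+\frac1{13}\min(u,u^2)\le g(u)\le u+u^2$.

**Lemma 6.** *If $d\le2$, then $u^l_0$ grows at least exponentially in $l$. If $d\ge3$ and $h-1$ is small, then $\sum_\alpha u^l_\alpha$ is bounded.*

**Proof.** By the local limit theorem [22], there is $b>0$ such that $P^l\mathbf 1_0\le b^{-1}l^{-d/2}$ everywhere, and $P^l\mathbf 1_0\ge b\,l^{-d/2}$ on $\{|\alpha|_\infty\le\sqrt l\}$.

**Case $d\le2$.** Since $u^l\ge(h-1)P^l\mathbf 1_0$, step $l$ increases the total mass by at least a constant times $l^{-d/2}$. The mass thus diverges. Fix $k$ with $b\sum_\alpha u^k_\alpha\ge56$. Jensen's inequality and induction give $u^{k+i}\ge g^{\circ i}(P^iu^k)$. For $i\ge k^2$, it follows that $u^{k+i}_0\ge g^{\circ i}(56/i)$.

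While $u\le1$, each application of $g$ lowers $1/u$ by at least $1/14$. The iterates therefore reach $1$ within $i/4+1$ steps. After that, each step multiplies them by at least $14/13$. So $u_0^{k+i}\ge(14/13)^{i/2}$ for large $i$.

**Case $d\ge3$.** By induction, $u^l\le t_lP^l\mathbf 1_0$, where $t_1=h-1$ and $t_{l+1}=t_l(1+b^{-1}t_ll^{-d/2})$. As $\sum_l l^{-d/2}<\infty$, this sequence is bounded when $t_1$ is small. ∎

### D.2 Proof of Theorem 3

**Reduction to the exact recursion.** Fix $n$ and let $C\to\infty$. By Lemma 1 and continuity, $(q^l,\Gamma^l)_{l\le n}$ converges in probability to the solution of the error-free recursion. We use the same notation for this limit, in which $q^l$ obeys (3).

The matrix $\Gamma^1$ is diagonal. The second line of (2), with $|\widetilde K(\rho)|\le|\rho|$ and $Z_l\ge1$, gives
$$
\mathbb E_{s,s'}|\Gamma^l_{ss'}|\le\frac1N+\sum_{i<l}D_i^2,\qquad\text{where } D_l=\mathbb E_s|q^l_s-1| .
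$$
For large $n$, all variances are at least $q_-$, so $|\rho|\le|\Gamma|/q_-$. Also $X_s-\hat X_s=(\sqrt{q_s}-1)\hat X_s$. Lemmas 1 and 2 then give, with probability tending to one,
$$
\Delta(y^l)=O\Big(\Big(\frac1N+\sum_{i<l}D_i^2\Big)^{1/4}+D_l^{1/2}\Big). \tag{10}
$$

**Case $d\ge3$.** Place the bright pixel at the origin. By (5) and $Z_l\ge1$, we have $q^l\le1+u^l$ for $l<n/2$. By Lemma 6, $ND_l=2\sum_s(q_s^l-1)_+$ is bounded independently of $n$ and $l$. The claim follows from (10).

**Case $d\le2$, before the transition.** For $l<n/2$, write $q^l=b_l+e^l$, where $b_{l+1}=F(b_l)/Z_l$ is the background value. The excess $e^l\ge0$ is supported on the cube of radius $l$.

Put $M_l=\sum_\alpha e^l_\alpha=N(1-b_l)$. Then $D_l\le2M_l/N$, and $1\le Z_l\le1+aD_l\le1+M_l/N$. Moreover,
$$
Z_lM_{l+1}=\kappa M_l-2a\sum_\alpha\Big(\sqrt{b_l+e^l_\alpha}-\sqrt{b_l}\Big).
$$
By Cauchy–Schwarz, the last sum is at most $\sqrt{(2l+1)^dM_l}$. Hence
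$$
\kappa M_l\ \ge\ M_{l+1}\ \ge\ \kappa M_l\,\frac{1-\sqrt{(2l+1)^d/M_l}}{1+M_l/N}. \tag{11}
$$
The upper bound gives $D_l\le2(h-1)\kappa^l/N$. By (10), $\Delta(y^l)\le\eta$ for $l\le\log_\kappa N-k$, once $k$ and $n$ are large.

**Case $d\le2$, after the transition.** For fixed $l$, we have $b_l\to1$, $Z_l\to1$ and $e^l\to u^l$ as $n\to\infty$. By Lemma 6, we can fix $l'$ such that $M_{l'}\ge10^4(2l'+1)^d$ for all large $n$, and $(2l+3)^d\le1.1\,(2l+1)^d$ for all $l\ge l'$.

Let $l''$ be the first layer after $l'$ with $M_l>N/100$. By induction, (11) gives $M_{l+1}\ge1.4\,M_l$ for $l'\le l<l''$. On this range, both error terms in (11) are dominated by geometric series. Thus $N\ge M_{l''}=\Omega(\kappa^{l''-l'})$, and $l''\le\log_\kappa N+l'+O(1)$.

We have $b_{l''}\in[q_-,0.99]$, an interval on which the iterates of $\Psi$ converge uniformly to $\frac14$. Since $0\le\mathbb E_\alpha\sqrt{q^l}-\sqrt{b_l}\le\sqrt{(2l+1)^d/N}$,
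$$
b_{l+1}=\Psi(b_l)+O\Big(\sqrt{(2l+1)^d/N}\Big).
$$
Take $\tau,p$ from Lemma 4. After a number of further layers independent of $n$, we reach a layer $l_1$ with $|b_{l_1}-\frac14|\le\tau/2$. With probability tending to one, Lemma 4 applies to the finite-width network, with $E_{l_1}$ the cube of radius $l_1$, $L=\lfloor\nu n\rfloor$ and $(3\nu)^d\le p$. ∎

**Sharpness of Theorem 2.** For $d\le2$, we have $u^{l+R}\ge3^{-dR}u^l_0$ on a cube of side $R$. By Lemma 6, this example meets the hypothesis of Theorem 2 at a layer independent of $n$, with $\vartheta=R^d/N$. It nevertheless keeps $\Delta\le\delta$ up to depth $\log_\kappa N$ minus a constant.

## E Proof of Theorem 4

### E.1 Required lemma

**Lemma 7.** *For every $\varepsilon>0$, there exists $\zeta>0$ with the following property. Let $X,\xi\in\mathbb R^C$ be such that the empirical law of $(X_c,\xi_c)$ is within $\zeta$ of $\mathcal N(0,I_2)$ in $W_2$. For any $\rho\in[-1,1)$, put*
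$$
X'=\rho X+\sqrt{1-\rho^2}\,\xi,\qquad z=\psi(\mathrm{PLN}X),\qquad z'=\psi(\mathrm{PLN}X').
$$
*Then*
$$
\|\mathrm{PLN}X-X\|\le\varepsilon,\qquad\big|\|z\|-1\big|\le\varepsilon,\qquad1-\cos(z,z')\ge(1-\varepsilon)\big(1-\widetilde K(\rho)\big).
$$

**Proof.** Otherwise, take counterexamples with $\zeta_k\to0$ and $\rho_k\to\rho\in[-1,1]$. All the quantities depend only on $\rho_k$ and the empirical law. By gluing optimal couplings, realize these laws as random variables $(X_k,\xi_k)$ that converge in $L^2$ to independent standard Gaussians $(Y,Y')$.

PLN then becomes the map $U\mapsto(U-\mathbb EU)/\sqrt{\operatorname{Var}U}$, which is $C^1$ near $Y$ in $L^2$. By continuity, the first two claims hold for large $k$, and so does the third if $\rho<1$.

Suppose now that $\rho=1$, and put $t_k=\sqrt{1-\rho_k^2}\to0$. Then $(X_k'-X_k)/t_k\to Y'$ in $L^2$. The derivative of PLN at $Y$ is $U\mapsto U-\mathbb EU-Y\,\mathbb E[YU]$, which fixes $Y'$. Hence
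$$
V_k:=(\mathrm{PLN}X'_k-\mathrm{PLN}X_k)/t_k\to Y'\quad\text{in }L^2.
$$

Since $Y\ne0$ almost surely, $(z'_k-z_k)/t_k\to\psi'(Y)Y'$ in probability. This sequence is dominated by $2|V_k|$, whose squares are uniformly integrable. It therefore converges in $L^2$.

The map $U\mapsto U/\|U\|$ is $C^1$ near the unit vector $\psi(Y)$. Its derivative there fixes $\psi'(Y)Y'$, which is orthogonal to $\psi(Y)$. Consequently,
$$
\frac{1-\cos(z_k,z'_k)}{t_k^2}\to\frac12\mathbb E\,\psi'(Y)^2=\frac\kappa2 .
$$
We also have $(1-\widetilde K(\rho_k))/t_k^2\to\widetilde K'(1)/2=\kappa/2$. The third claim thus holds for large $k$, a contradiction. ∎

### E.2 Proof of Theorem 4

Fix a small $\tau>0$, and put $\lambda=(1-\widetilde K(\tau))/(1-\tau)>1$. Choose $\varepsilon\le\tau$ with $(1-5\varepsilon)\lambda\ge\sqrt\lambda$, and take $\zeta$ from Lemma 7. Define
$$
\theta_l=1-\max_{s\ne s'}(\rho^l_{ss'})_+,\qquad\text{so that }\theta_1\ge\theta .
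$$

**One layer.** Condition on $z^{l-1}$, with nonzero patches and $\theta_l>0$. For $s\ne s'$, the pair $(\hat X^l_s,\hat X^l_{s'})$ has the form $(X,X')$ of Lemma 7, with $(X_c,\xi_c)$ i.i.d. standard Gaussian. If $\rho=-1$, we take $\xi$ to be auxiliary noise.

The $W_2$ distance in that lemma is $C^{-1/2}$-Lipschitz in the sample, and its mean tends to zero as $C\to\infty$. For large $C$, the lemma therefore applies to all pairs with probability at least $1-N^2e^{-\zeta^2C/8}$. On this event the next patches are nonzero, and
$$
\rho^{l+1}_{ss'}=\sum_j\pi_j\cos(z^l_{s+j},z^l_{s'+j}),\qquad\pi_j=\frac{\|z^l_{s+j}\|\,\|z^l_{s'+j}\|}{3^d\sqrt{v^{l+1}_sv^{l+1}_{s'}}}.
$$
By Lemma 7 and Cauchy–Schwarz, $1-4\varepsilon\le\sum_j\pi_j\le1$. Since $s+j\ne s'+j$, and since $\widetilde K$ is increasing and convex,
$$
\theta_{l+1}\ge(1-5\varepsilon)\big(1-\widetilde K(1-\theta_l)\big)\ge\sqrt\lambda\,\min(\theta_l,1-\tau).
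$$

**All layers.** While these events hold, $\theta_l\ge1-\tau$ for every $l\ge1+2\log(1/\theta)/\log\lambda$. At such a layer, $\bar\rho\le\tau+1/N$. Lemma 2 and the bound $\|y^l_s-\hat X^l_s\|\le\varepsilon$ give
$$
\Delta(y^l)\le O\big((\tau+1/N)^{1/4}\big)+2\varepsilon,
$$
except with probability $e^{-\varepsilon^2C/2}$. The right-hand side is at most $\eta$ for $\tau$ small and $N_0$ large.

Over $e^{\nu C}$ layers, the total failure probability is at most
$$
e^{\nu C}\big(N^2e^{-\zeta^2C/8}+e^{-\varepsilon^2C/2}\big).
$$
Since $2\le N\le e^{\nu C}$, taking $\nu$ small makes $C$ as large as required above and bounds this probability by $e^{-\nu C}$. ∎
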